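# Predicting Own Action under Unrestricted Externalities: A Roberts Theorem for Self-Fulfilling Prophecies

Claude

*Autonomous unpublished manuscript*

## Abstract

Oka, Todo, Sakurai, and Yokoo showed that strictly proper scoring rules are exactly the reward functions that make an agent's prediction of her own action self-fulfilling. They left open the case where the agents' actions affect each other. We characterize the self-fulfilling mechanisms for this case, assuming unrestricted quasi-linear utilities, independent private scenarios, no public lottery, and declarations that are optimal whatever the other agents' types are. Up to ties, each such mechanism makes the agents maximize their weighted welfare plus one function of their forecasts. For each agent, this function is the expected score of a strictly proper scoring rule. Conversely, all positive weights and all such functions give a self-fulfilling mechanism.

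The main step extends Roberts' theorem to deterministic dynamic mechanisms with any finite horizon and arbitrary dependence on history. If there are at least three outcomes and each can occur, a truthful mechanism maximizes, up to ties, expected weighted welfare plus a bonus that does not depend on the declared utilities. Ex post incentives are needed only on the first day.

## Introduction

A requester in participatory sensing, or a provider of electricity, would like to know today what people will do tomorrow. Oka et al. (2014) studied one agent who declares a distribution over her own future actions. She later learns a scenario that determines her utilities, and then acts as she pleases. Under a strictly proper scoring rule, her optimal declaration comes true. Under any other reward function, it can fail.

In these applications, agents usually affect each other. Two workers may obstruct each other's photos, and passengers compete for seats. An agent then cannot predict her own action without knowing what the others will do. She may also distort her declaration in order to move them. Oka et al. listed this case as future work.

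One might hope to pay each agent a small reward, learn what the group is going to do, and otherwise leave it alone. We show that this is impossible on an unrestricted domain, and we determine what is possible. Throughout, utilities are quasi-linear, scenarios are private and independent, and the principal uses no lottery. A truthful declaration must be optimal against every profile of the others' types.

We first construct *scoring mechanisms*. They recommend strategies that maximize

$$\sum_k w_k\,(\text{expected gross utility of agent }k)+F(\pi),$$

where the weights $w_k$ are positive and $\pi$ lists the forecasts of the agents' own actions. Each agent is paid for her effect on the others. She also receives a strictly proper score, whose expectation is $F$ before division by her weight.

Our main result is the converse: up to ties, every self-fulfilling mechanism has the same plans and expected rewards as a scoring mechanism. Thus a principal who wants to predict the group must steer it toward a weighted welfare optimum, distorted by a scoring rule.

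The converse rests on a more general theorem. Roberts (1979) proved that a deterministic truthful static mechanism, onto three or more outcomes with unrestricted utilities, maximizes weighted welfare plus constants. We prove the analogue, up to ties, for agents who learn over finitely many days. The mechanism may use the whole history, and after the first day the agents need only play a Bayesian equilibrium. We assume no continuity or measurability, and no agent needs to be decisive.

After discussing earlier work and the model, we present scoring mechanisms, the dynamic theorem, and the characterization, in this order.

## Related works

Proper scoring rules correspond to convex functions (Savage 1971), as do truthful mechanisms for one agent (Rochet 1987). Shi, Conitzer, and Guo (2009) and Bacon et al. (2012) studied forecasters who can influence the outcome. Boutilier (2012) compensated an expert who cares about the principal's decision. Oesterheld et al. (2023) studied predictions that change the world. Our setting is that of Oka et al. (2014), with private utilities that depend on everyone's actions.

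Efficient dynamic mechanisms were given by Ieong, So, and Sundararajan (2007), Bergemann and Välimäki (2010), and Athey and Segal (2013). Our construction follows these ideas. It combines the payments of Groves (1973) and d'Aspremont and Gérard-Varet (1979) with the argument of Oka et al. Our contribution is the converse.

Cavallo (2008) and Yoon (2020) characterized the payments of dynamic mechanisms that are assumed to be efficient. Curry et al. (2024) optimized within a class of dynamic affine maximizers, citing Roberts' theorem as one motivation. We derive the objective from incentives alone.

Roberts' theorem does not apply directly with contingent plans as the alternatives, because an agent's values for plans form a low-dimensional space. We apply it only to types without uncertainty. We then construct a potential, a notion used for ex post implementation by Jehiel, Meyer-ter-Vehn, and Moldovanu (2008). The differential equations in our key lemma are of the ultrahyperbolic kind studied by John (1938), and treating them by Fourier transform is familiar from integral geometry.

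## Model

**Definition 1 (Actions).** *$K$ is a finite set of at least two agents. Tomorrow, agent $k$ chooses one action from a finite set $M_k$, where $|M_k|\ge2$. The set of joint actions is $M=\prod_kM_k$.*

**Definition 2 (Types).** *A type $\theta_k=(p_k,G_k)$ consists of a distribution $p_k$ with full support on a finite set $N_k$ of scenarios, and a real $|M|\times|N_k|$ matrix $G_k$. The entry $G_k(a,j)$ is her gross utility for joint action $a$ in scenario $j$. Every such pair, of any size, is a possible type.*

An agent knows her type today and privately learns her scenario tomorrow. Scenarios are independent across agents. She maximizes the expected sum of her gross utility and her reward.

For example, two workers each choose daytime or night. Worker 1 is free with probability 0.8 and busy otherwise, with these gross utilities:

| | free | busy |
|---|---|---|
| daytime | 10 | 0 |
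| night | 4 | 8 |

Worker 2 has one scenario. She obtains 6 in the daytime and 5 at night, but loses 5 if worker 1 takes the same slot.

**Definition 3 (Plan and forecast).** *A strategy $S_k$ is a matrix whose $j$-th column is the distribution of $k$'s action in scenario $j$. Agents flip their coins independently. A plan is a profile $S=(S_k)$, and its forecasts are $\pi_k=S_kp_k$. Given weights $w$, its weighted welfare is*

$$W(S;\theta)=\sum_kw_k\,\mathbb E[G_k(a,j_k)].$$

**Definition 4 (Mechanism).** *A mechanism maps each declared profile $\theta$ to a plan $S(\theta)$ and reward vectors $y_k(\theta)\in\mathbb R^{M_k}$. It publishes the forecasts $\pi_k(\theta)=S_k(\theta)p_k$. Agent $k$ remains free to take any action $i$, and then receives $y_k(\theta)_i$.*

**Definition 5 (Self-fulfillingness).** *Fix $\theta$ and $k$, and let the other agents declare truthfully and follow the resulting plan. Agent $k$ chooses a declaration $\theta_k'$ and a strategy $T$. A mechanism is self-fulfilling if, for all $\theta$ and $k$,*

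1. *the pair $(\theta_k,S_k(\theta))$ is optimal for her, and*
2. *every optimal pair $(\theta_k',T)$ satisfies $Tp_k=\pi_k(\theta_k',\theta_{-k})$.*

We write $U_k(\theta)$ for her optimal expected utility. Condition 2 is the guarantee that Oka et al. obtain for one agent.

Asking for types loses no generality, by the revelation principle (Myerson 1982). A mechanism with other messages, such as bare forecasts, can be composed with its ex post equilibrium strategies. Rewards that depend on the joint action are also covered, by averaging over the others' actions.

**Definition 6 (Linked scoring rules).** *Functions $r_k:\prod_l\Delta(M_l)\to\mathbb R^{M_k}$ are linked strictly proper scoring rules with expected score $F$ if, for all $\pi$, $k$, and $q\ne\pi_k$,*

$$\pi_k\cdot r_k(\pi)=F(\pi)>\pi_k\cdot r_k(q,\pi_{-k}).$$

Thus $F$ is strictly convex in each $\pi_k$ separately. The quadratic example is

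$$F(\pi)=\sum_l\|\pi_l\|^2,\qquad r_k(\pi)_i=2\pi_{k,i}-\|\pi_k\|^2+\sum_{l\ne k}\|\pi_l\|^2 .$$

## Scoring Mechanism

**Definition 7 (Scoring mechanism).** *Fix positive weights $w$, linked strictly proper scoring rules, and arbitrary functions $h_k(\theta_{-k})$. The mechanism chooses a deterministic plan that maximizes $W(S;\theta)+F(\pi)$, where $\pi$ lists the forecasts of $S$. Its rewards are given by*

$$w_ky_k(\theta)_i=\sum_{l\ne k}w_l\,\mathbb E\big[G_l((i,a_{-k}),j_l)\big]+r_k(\pi)_i+h_k(\theta_{-k}),\tag{1}$$

*where the agents other than $k$ follow the plan.*

**Theorem 1.** *Every scoring mechanism is self-fulfilling.*

*Proof.* Suppose that $k$ declares $\theta_k'$ and uses $T$. Let $S'$ and $\pi'$ be the resulting plan and forecasts. Apart from $h_k$, her utility multiplied by $w_k$ is

$$W((T,S'_{-k});\theta)+(Tp_k)\cdot r_k(\pi')\le W((T,S'_{-k});\theta)+F(Tp_k,\pi'_{-k}).$$

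Equality holds only if $Tp_k=\pi_k'$. The right side is convex in $T$, so it is at most the maximum of $W+F$ over deterministic plans. Declaring $\theta_k$ and following the plan attains this maximum. Both conditions follow. □

In our example, take unit weights, the quadratic rules, and $h_k=0$. The mechanism sends worker 2 at night, and sends worker 1 in the daytime exactly when she is free. It publishes $\pi_1=(0.8,0.2)$ and offers worker 1 a reward of 6.92 for daytime and 0.72 for night.

The function $F$ need not be a sum over agents. Suppose that the principal chooses a reserve $d$ from a finite set and bears a cost $c(d,a)$. Let $d(\pi)$ minimize the expected cost. Scale the quadratic rules by $\varepsilon>0$ and subtract $\mathbb E[c(d(\pi),(i,a_{-k}))]$ from $r_k(\pi)_i$. The rules remain linked and strictly proper. With unit weights, total gross utility minus reserve cost is then within $\varepsilon|K|$ of its maximum over plans.

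## Characteristics of Truthful Dynamic Mechanisms

In this section, $M$ is any finite set of outcomes, such as the sequences of public decisions over several days.

**Definition 8 (Dynamic mechanism).** *A type also includes a schedule, which specifies what the agent observes each day as a function of her scenario and the earlier decisions. The admissible schedules include one with a single scenario. Each can be combined with every $p_k$ and $G_k$ on its scenario set.*

*On the first day, the agents declare their types. The declarations determine a game over finitely many days, without chance moves, and a prescribed pure strategy for each agent. Play determines the outcome and the rewards. The mechanism is truthful if, for every $\theta$ and $k$, declaring $\theta_k$ and following the prescribed strategy maximizes $k$'s expected utility when the others do likewise.*

The *frame* of a profile consists of its schedules and scenario distributions, and we denote it by $p$. Truthful play induces a map $S(\theta):\prod_kN_k\to M$. We define $W(S;\theta)$ for every such map as before.

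We use the following result (Roberts 1979; see also Lavi, Mu'alem, and Nisan 2009).

**Roberts' theorem.** *Let $|M|\ge3$, and let $f:(\mathbb R^M)^K\to M$ be onto and implementable in dominant strategies with payments. Then there are $w_k\ge0$ with $\sum_kw_k=1$, and $b\in\mathbb R^M$, such that $f(v)$ maximizes $\sum_kw_kv_k(a)+b_a$ for every $v$.*

**Theorem 2.** *Let $|M|\ge3$, and consider a truthful dynamic mechanism in which every outcome occurs for some types and scenarios. Its restriction to single-scenario types satisfies the hypotheses of Roberts' theorem. Let $w$ be the resulting weights. There are functions $h_k$ and bonuses $B_p(S)\in\mathbb R\cup\{-\infty\}$ such that*

$$\Phi(\theta)=\max_S\{W(S;\theta)+B_p(S)\}\tag{2}$$

*has the following properties.*

1. *$w_kU_k(\theta)=\Phi(\theta)+h_k(\theta_{-k})$ for all $k$ and $\theta$.*
2. *For each frame, $S(\theta)$ attains the maximum for all $G$ outside finitely many hyperplanes.*

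*Maps that are never chosen with frame $p$ have $B_p(S)=-\infty$.*

The weights are the same for all frames, scenarios, and days.

We prove the theorem through four lemmas. Let $\mu(\theta)\in\Delta(M)$ be the distribution of the outcome. Let $x_k(\theta)$ be the joint distribution of the outcome and $k$'s scenario. For each frame, both take finitely many values. Write $\bar g_k=G_kp_k$, and let $Y_k(\theta)$ be the expected reward, so that $U_k=\langle G_k,x_k\rangle+Y_k$.

Let $\theta$ and $\theta'$ differ only in $k$'s type. Truthfulness gives three facts.

- **(D1)** If the frames are equal, then $U_k(\theta)\ge\langle G_k,x_k(\theta')\rangle+Y_k(\theta')$, since she can act as $\theta_k'$ with her true observations. Hence $U_k$ is convex in $G_k$, with subgradient $x_k$.
- **(D2)** In all cases, $U_k(\theta)\ge\bar g_k\cdot\mu(\theta')+Y_k(\theta')$, since she can act as $\theta_k'$ with an independently simulated scenario.
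- **(D3)** $U_k$ is convex in $p_k$, since each declaration and strategy gives a utility that is linear in $p_k$.

A *shift* is an element $z=(z_k)$ of $(\mathbb R^M)^K$. The profile $\theta+z$ is obtained by adding $z_k$ to every column of $G_k$. For $d\in\mathbb R^M$ and $J\subseteq K$, the shift $d^J$ gives $d$ to the agents in $J$ and $0$ to the others. The unit vectors of $\mathbb R^M$ are $e_a$.

**Lemma 1.** *(a) If $\theta$ and $\theta'$ agree outside $J$, there is an $L$ such that, for all $z$ and $a$,*

$$\mu_a(\theta'+z+Le_a^J)\ge\mu_a(\theta+z).$$

*(b) For each frame and each $d\in\mathbb R^M$, there is an $\varepsilon>0$ with the following property. If $\theta$ and $\theta'$ have this frame, $s>0$, and all utilities in $\theta'$ are within $\varepsilon s$ of those in $\theta+sd^K$, then $d\cdot\mu(\theta')\ge d\cdot\mu(\theta)$.*

*Proof.* In both parts, we change one agent at a time. Primes denote values after the change.

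(a) Let $\rho=\max_{a,j}|G_k(a,j)-\bar g_k(a)|$, which shifts do not alter. Then $\langle G_k,x_k\rangle\le\bar g_k\cdot\mu+\rho$. Adding (D2) in both directions gives

$$(\bar g_k'-\bar g_k)\cdot(\mu'-\mu)\ge-\rho-\rho'.$$

For the shifted types, this implies $L(\mu_a'-\mu_a)\ge-C$, where $C$ is independent of $z$ and $L$. The difference $\mu_a'-\mu_a$ has finitely many possible values. It is therefore nonnegative for all large $L$.

(b) By (D1),

$$0\le\langle G_k'-G_k,x_k'-x_k\rangle\le s\,d\cdot(\mu'-\mu)+2\varepsilon s.$$

Take $2\varepsilon$ smaller than every positive difference between possible values of $d\cdot\mu$. □

Let $\theta^0$ be the single-scenario profile with zero utilities. If $\mu_a(\theta)>0$, Lemma 1(a) shows that some shift of $\theta^0$ has outcome $a$. Thus the single-scenario restriction is onto. It is implementable by (D1), so Roberts' theorem gives $w$ and $b$.

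Write $w(z)=\sum_kw_kz_k\in\mathbb R^M$. Lemma 1(a) also gives $\mu_a(\theta+z)\ge\mu_a(\theta^0+z-Le_a^K)$ for a suitable $L$. Hence, for each $\theta$, there is an $R$ such that

$$\mu(\theta+z)=e_a\quad\text{whenever}\quad w(z)\in C_a:=\{u:u_a>u_c+R\text{ for all }c\ne a\}.\tag{3}$$

So the static weights govern the mechanism whenever one outcome is far ahead. The next lemma, which is the key step, extends their role to all shifts.

**Lemma 2.** *If $w(z')-w(z)=se_a$ with $s>0$, then $\mu_a(\theta+z')\ge\mu_a(\theta+z)$.*

*Proof.* Fix $\theta$, and regard $\mu$ as a function of $z$. We first show that it agrees almost everywhere with a function of $w(z)$.

By Lemma 1(b), each upper level set of $\mu_a$ is closed under adding an open cone around $e_a^K$. Its boundary is closed and meets each line of direction $e_a^K$ at most once, so it has measure zero. Thus $\mu$ is Lebesgue measurable.

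By (D1), $\mu$ is a subgradient of a convex function of $z_k$ when the other shifts are fixed. Fubini's theorem then gives

$$\partial\mu_a/\partial z_{k,c}=\partial\mu_c/\partial z_{k,a}$$

in the sense of distributions.

Number the agents so that $w_1>0$. Use the coordinates $u=w(z)$ and $t_k=z_k$ for $k\ne1$. We have $\partial_{z_1}=w_1\partial_u$ and $\partial_{z_k}=w_k\partial_u+\partial_{t_k}$. Hence the same symmetry holds for derivatives in $u$ and in each $t_k$.

Let $T_a(u,\eta)$ be the Fourier transform of the bounded function $\mu_a$ in the variables $t$. These tempered distributions satisfy

$$\partial_{u_c}T_a=\partial_{u_a}T_c,\qquad \eta_{k,c}T_a=\eta_{k,a}T_c .$$

Consequently, for all outcomes $a,c,c'$ and all $k\ne1$,

$$(\eta_{k,c'}\partial_{u_c}-\eta_{k,c}\partial_{u_{c'}})T_a=\partial_{u_a}(\eta_{k,c'}T_c-\eta_{k,c}T_{c'})=0 .$$

The vector field on the left generates the shears

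$$(u,\eta)\mapsto\big(u+\tau(\eta_{k,c'}e_c-\eta_{k,c}e_{c'}),\ \eta\big),\qquad\tau\in\mathbb R.$$

So $T_a$, and hence its support, is invariant under these shears. If $\eta_k\ne0$, their directions span the hyperplane $\eta_k^\perp$. Therefore, if $(u,\eta)$ is in the support and $\eta_k\ne0$, all of $(u+\eta_k^\perp)\times\{\eta\}$ is in the support.

Every linear hyperplane in $\mathbb R^M$ contains a vector with a unique largest coordinate. Otherwise it would lie in the finite union of the hyperplanes $\{u_c=u_{c'}\}$, and so would equal one of them. Since $|M|\ge3$, each of those contains a unit vector, which is a contradiction.

It follows that $u+\eta_k^\perp$ meets some $C_c$. By (3), $\mu_a$ is constant for $u\in C_c$, so $T_a$ vanishes on $C_c\times\{\eta\ne0\}$. We conclude that $T_a$ is supported on $\{\eta=0\}$.

For each test function $\chi$, the bounded function $t\mapsto\int\chi(u)\mu_a(u,t)\,du$ now has its Fourier transform supported at the origin. It is a bounded polynomial almost everywhere, and hence a constant. Thus $\partial_t\mu=0$, and $\mu$ agrees almost everywhere with a function of $u$.

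Finally, take $z$ and $z'$ as in the statement. For every shift $\xi$, the shifts $z+\frac s2e_a^K+\xi$ and $z'-\frac s2e_a^K+\xi$ have the same weighted sum. For almost every small $\xi$, Lemma 1(b) gives

$$\mu_a(z)\le\mu_a(z+\tfrac s2e_a^K+\xi)=\mu_a(z'-\tfrac s2e_a^K+\xi)\le\mu_a(z').\qquad\square$$

Consider two families of shifts, indexed by $s$, whose weighted sums both equal $u+se_a$. By Lemma 2, $\mu_a$ is nondecreasing along each family, and its value on either is at most its value on the other at any larger $s$. Hence

$$\mu_a\text{ agrees along the two families for all but countably many }s.\tag{4}$$

Fix an outcome $a$ and define

$$\Phi(\theta)=\sum_kw_k\bar g_k(a)+\int_0^\infty\big(1-\mu_a(\theta+se_a^K)\big)\,ds .$$

The integral is finite by (3). By (4), $\Phi(\theta+z)$ depends on $z$ only through $w(z)$. We will show that $\Phi$ has the form (2).

**Lemma 3.** *For every $k$, the difference $w_kU_k(\theta)-\Phi(\theta)$ does not depend on $\theta_k$.*

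*Proof.* Suppose that $w_k>0$, and fix $\theta_{-k}$. By (D2), all types of $k$ that lead to $a$ with certainty receive the same expected reward $Y$. By (3), the profile $\theta+\tau e_a^{\{k\}}$ leads to $a$ with certainty for large $\tau$. Her utility there is $\bar g_k(a)+\tau+Y$.

Integrating the subgradient in (D1) gives

$$U_k(\theta)=\bar g_k(a)+Y+\int_0^\infty\big(1-\mu_a(\theta+\tau e_a^{\{k\}})\big)\,d\tau .$$

Substituting $s=w_k\tau$ and using (4), we obtain

$$w_kU_k(\theta)-\Phi(\theta)=w_kY-\sum_{l\ne k}w_l\bar g_l(a).$$

Now suppose that $w_k=0$, and let $\theta'$ differ from $\theta$ only in $k$'s type. For $s'>s$, Lemmas 1(a) and 2 give

$$\mu_a(\theta+se_a^K)\le\mu_a(\theta'+se_a^K+Le_a^{\{k\}})\le\mu_a(\theta'+s'e_a^K).$$

Thus $\Phi(\theta')\le\Phi(\theta)$, and equality follows by symmetry. □

By Lemma 3, $\Phi$ is convex in each $p_k$. It is also convex in each $G_k$, with subgradient $w_kx_k$. A finite function on an open set that is convex in each coordinate is continuous. So $\Phi$ is continuous in probabilities and utilities when the schedules are fixed.

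**Lemma 4.** *For each frame, $\Phi$ is jointly convex in $G=(G_k)$.*

*Proof.* Call $p$ generic if distinct maps $S:\prod_kN_k\to M$ have distinct outcome distributions. For two distinct maps, the difference of these distributions is a polynomial in $p$. It is nonzero at some vertex of the product of simplices. Generic frames are therefore dense, and by continuity it suffices to treat them.

Choose $d\in\mathbb R^M$ such that $d\cdot\mu$ determines the map $S$. The function $\Phi$ is convex along every line of direction $d^K$, because

$$\Phi(G+sd^K)=\Phi\big(G+(s/w_1)d^{\{1\}}\big).$$

Fix $G$. The function $s\mapsto d\cdot\mu(G+sd^K)$ is nondecreasing and has finitely many values. Hence it is constant on some interval $(0,s_0)$.

Take $s$ in this interval. Lemma 1(b) bounds $d\cdot\mu$ near $G+sd^K$ between its values at a smaller and a larger point of the interval. So one map $S$ is chosen on a neighborhood of the whole open segment. There, the partial gradients of $\Phi$ are the constants $w_kx_k$, and $\Phi$ agrees near the segment with an affine function $A$. By continuity, $\Phi(G)=A(G)$.

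On each line of direction $d^K$ passing close enough to $G$, the convex function $\Phi-A$ vanishes on an interval. It is therefore nonnegative on that line. Thus $\Phi\ge A$ near $G$, with equality at $G$.

A continuous function with such a local affine support at every point is convex. Otherwise, subtract a chord that it exceeds, and take the first point of the segment where the difference is largest. The local support there must be flat. The difference is then also largest just before that point, which is a contradiction. □

*Proof of Theorem 2.* Lemma 3 gives property 1. Fix a frame. If $\Phi$ is differentiable in $G$ at $\theta$, its gradient is $(w_kx_k(\theta))_k$. This is the gradient of $W(S(\theta);\cdot)$. By Lemma 4, the tangent plane lies below $\Phi$ everywhere.

Define $B_p(S)=\Phi(\theta)-W(S;\theta)$ at any differentiability point where $S$ is chosen. The value does not depend on the point, since parallel supporting planes coincide. If there is no such point, put $B_p(S)=-\infty$.

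Then (2) holds at all differentiability points. These are dense, so (2) holds everywhere. A maximum of finitely many affine functions is differentiable outside finitely many hyperplanes, which gives property 2. □

## Characteristics of Self-Fulfilling Mechanisms

We return to agents who choose their own actions. Here, the hypotheses of Theorem 2 follow from Definition 5, and the bonus can be identified.

**Theorem 3.** *For every self-fulfilling mechanism, there is a scoring mechanism with the following properties.*

1. *The two mechanisms give each agent the same expected utility at every profile.*
2. *They choose the same plan whenever $W+F$ has a unique maximizer among deterministic plans. For each $p$, this holds for all $G$ outside finitely many hyperplanes.*
3. *At such a profile, suppose that $F(\cdot,\pi_{-k})$ is differentiable at $\pi_k$ within the distributions having the same support. Then the two mechanisms offer $k$ the same reward for each action in that support.*

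*Proof.* **Step 1: Theorem 2 applies, with positive weights.** Suppose that a column of $S_k(\theta)$ is not deterministic. Replacing it by one action in its support preserves optimality but changes her action distribution. This contradicts condition 2 of Definition 5. So all plans are deterministic, and the mechanism is a truthful dynamic mechanism with $|M|\ge4$.

Take any single-scenario profile $v$, and let $a$ be its outcome. Let $c$ differ from $a$ only in $k$'s action. With utility vector $Le_c$, agent $k$ can declare $v_k$ and play $c_k$, obtaining $L$ plus a constant. Any outcome other than $c$ gives her at most $U_k(0,v_{-k})$. For large $L$, the outcome at $(Le_c,v_{-k})$ must therefore be $c$.

Repeating this argument shows that every joint action occurs, so Theorem 2 applies. The argument also shows that $k$ can change the outcome at every $v_{-k}$. If $w_k=0$, this would fail when the others strongly prefer one outcome. Hence all weights are positive. The maximum in (2) runs over deterministic plans only.

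**Step 2: The bonus depends only on the forecasts.** Fix $\theta_{-k}$. Her utility is

$$U_k(\theta)=\max_{\theta_k'}\sum_jp_{k,j}\max_{i\in M_k}\Big\{\mathbb E\big[G_k((i,a_{-k}),j)\big]+y_k(\theta_k',\theta_{-k})_i\Big\},$$

where $a_{-k}$ follows the forecasts at $(\theta_k',\theta_{-k})$. Thus $U_k$, and so $\Phi$, depends on $\theta_k$ only through the distribution of her utility column. Both are convex in that distribution.

For forecasts $\pi$ and $L\in[0,\infty)^K$, define a profile $\theta(\pi,L)$ as follows. Agent $k$'s scenarios are the actions in the support of $\pi_k$, with probabilities $\pi_k$. She obtains $L_k$ if her action equals her scenario, and $0$ otherwise.

Let $\mathrm{err}_k(S)$ be the probability that her action and scenario differ, and let $\mathrm{id}$ be the plan without errors. By (2),

$$\Psi(\pi,L):=\Phi(\theta(\pi,L))-\sum_kw_kL_k=\max_S\Big\{B_\pi(S)-\sum_kw_kL_k\,\mathrm{err}_k(S)\Big\}.\tag{5}$$

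Define $F(\pi)=B_\pi(\mathrm{id})$, which for now may be $-\infty$. The function $\Psi$ is convex in each $\pi_k$ and nonincreasing in $L$. It tends to $F(\pi)$ as all $L_k\to\infty$. So $F$ is also convex in each $\pi_k$.

Now take any $p$ and any deterministic plan $S$, with forecasts $\pi$. Give agent $k$ utility $L_k$ for acting as $S_k$ prescribes, and $0$ otherwise. Her column has the same distribution as in $\theta(\pi,L)$, so the two profiles have the same $\Phi$. Letting all $L_k\to\infty$ in (2) gives

$$B_p(S)=F(\pi).\tag{6}$$

**Step 3: $F$ comes from linked strictly proper scoring rules.** Let $F(\pi)$ be finite. Choose $\lambda\ge0$ so that $\mathrm{id}$ is the unique maximizer in (5) whenever all $L_l\ge\lambda$. Let $\theta^*$ be the profile $\theta(\pi,L)$ with all $L_l=\lambda+1$.

Whenever (2) has a unique maximizer, the mechanism chooses it. Indeed, $\Phi$ is then differentiable, its gradient determines each $x_k$, and $x_k$ determines $S_k$. So at $\theta^*$ the mechanism chooses $\mathrm{id}$ and publishes $\pi$.

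Fix $k$ and define $r=r_k(\pi)$ by

$$r_i=w_ky_k(\theta^*)_i-h_k(\theta^*_{-k})-(1-w_k)(\lambda+1).$$

Property 1 of Theorem 2 gives $\pi_k\cdot r=F(\pi)$. We claim that

$$F(q,\pi_{-k})>q\cdot r\qquad\text{for all }q\ne\pi_k.\tag{7}$$

For $0<\delta<1$, put $q_\delta=(1-\delta)\pi_k+\delta q$. Let $\psi(t,s)$ be the value of $\Psi$ at forecasts $(q_\delta,\pi_{-k})$, with $L_k=t$ and all other $L_l=s$.

When $s=\lambda+1$, agent $k$ can declare $\theta_k^*$ and then match her scenario. This does not fulfill the forecast $\pi_k$, so it is strictly suboptimal. By property 1 of Theorem 2, this means that

$$\psi(t,\lambda+1)>q_\delta\cdot r=(1-\delta)F(\pi)+\delta\,q\cdot r.\tag{8}$$

For $t\ge\lambda$, convexity and monotonicity of $\Psi$ give

$$\psi(t,\lambda)\le(1-\delta)F(\pi)+\delta\,\Psi((q,\pi_{-k}),0).$$

Let $S$ attain the maximum (5) for $\psi(t,\lambda+1)$. Using the same $S$ for $\psi(t,\lambda)$ gives

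$$\sum_{l\ne k}w_l\,\mathrm{err}_l(S)\le\psi(t,\lambda)-\psi(t,\lambda+1)<\delta\big(\Psi((q,\pi_{-k}),0)-q\cdot r\big).$$

The left side lies in a finite set that is independent of $\delta$ and $t$. Fix $\delta$ so small that it must be zero. Next take $t$ large. The lower bound (8) is independent of $t$, so (5) forces $\mathrm{err}_k(S)=0$ as well. Hence $S=\mathrm{id}$, and

$$(1-\delta)F(\pi)+\delta F(q,\pi_{-k})\ge F(q_\delta,\pi_{-k})=\psi(t,\lambda+1).$$

Together with (8), this proves (7).

By (6), $F$ is finite somewhere. By (7), it stays finite when one forecast changes, so it is finite everywhere. Thus $r_k(\pi)$ is defined for every $k$ and $\pi$, and (7) is the inequality of Definition 6.

**Step 4: Comparison.** Take the scoring mechanism with these $w$, $r_k$, and $h_k$. Property 1 follows from Theorem 2, (6), and the proof of Theorem 1. Step 3 showed that a unique maximizer is always chosen. Distinct deterministic plans give $W$ distinct gradients, so ties lie on finitely many hyperplanes. This proves property 2.

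For property 3, let $S$ be the unique maximizer at $\theta$. Write the actual rewards in the form (1), with a vector $\tilde r$ in place of $r_k(\pi)$. If $p_k$ changes slightly to $p_k'$, then $S$ remains optimal, since a convex function is continuous on the relative interior of each face.

The type $(p_k',G_k)$ can declare $\theta_k$ and play $S_k$. With $q=S_kp_k'$, this gives $q\cdot\tilde r\le F(q,\pi_{-k})$, with equality at $q=\pi_k$. These $q$ fill a neighborhood of $\pi_k$ in its face. Thus $\tilde r$ and $r_k(\pi)$ both support $F$ there. Under differentiability, they agree on the face, and hence at its vertices. □

**Corollary 1.** *Every self-fulfilling mechanism has the following properties.*

1. *Whatever the others declare, each agent has a declaration that brings about any given joint action. In particular, no agent's forecast is a function of her own type alone.*
2. *The rewards are unbounded.*
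3. *At some profile, the plan is Pareto dominated in gross utilities.*

*Proof.* If $k$ declares the single-scenario type $Le_a$ with $L$ large, the constant plan $a$ is the unique maximizer. This proves the first claim. If rewards were bounded, another agent with a sufficiently strong preference for a different action of her own would disobey. This proves the second.

For the third, give agent 1 two equally likely scenarios, named after two of her actions, and utility $\varepsilon>0$ for matching her scenario. Give everyone else one scenario and zero utilities. Since $F$ is strictly convex in $\pi_1$, her action is constant in every maximizer when $\varepsilon$ is small. The slope of $U_1$ in $\varepsilon$ is then at most $1/2$. By (D1), she matches with probability at most $1/2$, although always matching would harm no one. □

The original format, in which each agent declares only her forecast and receives a bounded score, therefore does not extend to unrestricted externalities. The efficiency loss observed by Oka et al. persists under every mechanism in our model. It can be made arbitrarily small by using equal weights and scaling down the quadratic rules.

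## Conclusions

For unrestricted quasi-linear utilities and independent scenarios, we characterized the self-fulfilling mechanisms that use no public lottery. Up to ties and equivalent payments, the principal chooses only positive weights, linked strictly proper scoring rules, and payments that the recipient cannot affect. The proof extends Roberts' theorem to deterministic mechanisms with any finite horizon.

We make no claim about the plan chosen at ties. Correlated scenarios, such as common weather, and restricted externalities, such as pure congestion, lie outside the theorems and may admit other mechanisms. It also remains to determine exactly which bonuses in Theorem 2 can arise when agents communicate on later days.
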